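# A sharp step-size threshold for Nesterov extrapolation in DC penalized factorized UBQPs under a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the majorization-minimization (MM) method with extrapolation that Qian and Pan apply to the DC penalized factorization of an unconstrained binary quadratic program (UBQP) with $p$ variables and cost matrix $C$. They run it with Nesterov's weights and leave its convergence open. We show that it can fail. For every large $p$, factor width $m\ge3$, penalty parameter $\rho\ge0$ and proximal parameter $L\le cp^{1/6}$, there are a matrix with $\|C\|=1$ and a starting point whose iterates have a nonstationary cluster point. Conversely, all cluster points are stationary when $L\ge K(\|C\|^{2/3}\|C\|_\infty^{1/3}+\rho/\gamma)$. Here $c$ and $K$ are absolute constants, and for $\rho>0$ we assume that the iterates eventually have relative spectral gap at least $\gamma$. The counterexamples have gap at least $1/2$. Hence, for runs with this gap and $\rho\le p^{1/6}\|C\|$, the worst-case threshold for $L$ has order exactly $p^{1/6}\|C\|$.

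**Keywords** UBQP · DC penalty · Burer-Monteiro factorization · Nesterov extrapolation · lower bound

**Mathematics Subject Classification** 90C26 · 90C22 · 65K05

## 1 Introduction

Given a real symmetric $p\times p$ matrix $C$, consider the UBQP
$$\min_{x\in\{-1,1\}^p}\langle x,Cx\rangle .$$
Qian and Pan [12] relax it by applying the Burer-Monteiro factorization [3] to an exact difference of convex (DC) penalty for its rank-one SDP form. This gives
$$\min_{V\in\mathcal S}\ \langle C,V^{\mathsf T}V\rangle+\rho(\|V\|_F^2-\|V\|^2),\tag{1}$$
where $\mathcal S$ is the set of $m\times p$ matrices with unit columns and $1<m<p$. The case $\rho=0$ is the usual factorization of the max-cut SDP.

They seek a stationary point of (1) by the following MM method [12, Algorithm A]. Start from $V^{-1}=V^0\in\mathcal S$. At step $k$, choose a limiting subgradient $\Gamma^k$ of $-\|\cdot\|^2$ at $V^k$, set $U^k=V^k+\beta_k(V^k-V^{k-1})$, and compute
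$$V^{k+1}\in\mathop{\arg\min}_{V\in\mathcal S}\Big\{\langle2U^kC+\rho\Gamma^k,V\rangle+\rho\|V\|_F^2+\frac L2\|V-U^k\|_F^2\Big\}.\tag{2}$$

The hypotheses of their convergence theorem [12, Theorem 1] force $\sup_k\beta_k<\frac12\sqrt{1-2\|C\|/L}$. For their implemented value $L=2.001\|C\|$, this bound is below $0.012$. The implementation instead uses Nesterov's weights [10], which satisfy
$$\beta_k\in[0,1],\qquad \beta_k\to1.\tag{3}$$
They observe convergence numerically and leave its justification open [12, Section 5.1].

To our knowledge, the existing theory does not decide this question. The proofs of point convergence for Nesterov's method [2, 6] need convexity. For a nonconvex smooth term and a convex constraint, Wen, Chen and Pong [14] keep the weights below a threshold smaller than one. Li and Lin [9] allow Nesterov's weights and nonconvex constraints, but add a safeguarding step; see also [7] for momentum methods on nonconvex sets. Dixit et al. [4] study escape from saddle points and convergence to local minima for smooth unconstrained problems. On the negative side, cycles are known for the heavy-ball method on specially designed strongly convex functions [5, 8]. In (2), the cost is quadratic and the feasible set is prescribed.

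In Section 3 we prove that, under (3), every cluster point of (2) is stationary provided that
$$L\ge K\big(\|C\|^{2/3}\|C\|_\infty^{1/3}+\rho/\gamma\big);\tag{4}$$
see Theorem 1. Here $\|C\|_\infty$ is the largest absolute row sum. The number $\gamma$ is an eventual lower bound on the relative spectral gap of the iterates, and is needed only when $\rho>0$. No restart or line search is used. Since $\|C\|_\infty\le\sqrt p\,\|C\|$, the first term in the parentheses is at most $p^{1/6}\|C\|$.

In Section 4 we show that the factor $p^{1/6}$ cannot be reduced when $m\ge3$; see Theorem 2. In particular, no constant multiple of $\|C\|$ makes the method converge on all instances from all starting points. This answers the question of [12] for Algorithm A in the negative.

The upper bound tests the recursion against a difference formula, in the spirit of the multiplier techniques of [8, 11]. It is guided by the Hessian damping present in Nesterov's method [1, 13]. The lower bound uses a rotation around a regular polygon, as do the heavy-ball cycles in [5]. Our polygon has a fixed number of sides, and the iterates spend many steps on each one. This is what produces the sharp exponent.

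## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a sequence, $\Delta x_k:=x_k-x_{k-1}$. For $V\in\mathcal S$, let $\mathcal E(V)$ be the set of matrices $\xi\xi^{\mathsf T}$ with $\xi$ a unit leading eigenvector of $VV^{\mathsf T}$, and let
$$\operatorname{gap}(V):=1-\lambda_2(VV^{\mathsf T})/\lambda_1(VV^{\mathsf T}).$$

The subgradients in (2) are $\Gamma^k=-2E_kV^k$ with $E_k\in\mathcal E(V^k)$. Put
$$A:=-2C/L,\qquad r:=\rho/L,\qquad G^k:=2rE_kV^k.$$
Since $\|V\|_F^2=p$ on $\mathcal S$, step (2) normalizes the columns of $U^k+U^kA+G^k$. That is,
$$V^{k+1}D^{k+1}=U^k+U^kA+G^k\tag{5}$$
for a nonnegative diagonal matrix $D^{k+1}$. A point $V\in\mathcal S$ is stationary for (1), in the sense of [12, Definition 2], if and only if
$$VA+2rEV=V\Lambda\quad\text{for some }E\in\mathcal E(V)\text{ and some diagonal }\Lambda.\tag{6}$$

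In this section and the next, $\sum$ denotes a sum over $k_0\le k\le k_1$, and $O(1)$ denotes a quantity bounded as $k_1\to\infty$.

**Lemma 1.** *Let $\{v_k\}$ be unit vectors, $w_k:=\Delta^2v_k$ and $\nu_k:=|\Delta v_k|^2$. Then*
$$\tfrac12(\nu_k+\nu_{k-1})=-\langle v_{k-1},w_k\rangle\le|w_k|,\qquad|\Delta\nu_k|\le\min\{4,\,2|w_k|,\,2|w_k|^{3/2}\}.$$

*Proof.* The first relation follows from $\nu_k=2-2\langle v_k,v_{k-1}\rangle$. For the second, use $\nu_k\in[0,4]$, the identity $\Delta\nu_k=\langle w_k,v_k-v_{k-2}\rangle$, and $|v_k-v_{k-2}|^2\le\min\{4,2(\nu_k+\nu_{k-1})\}$. ∎

**Lemma 2.** *Let $V,V'\in\mathcal S$, $E\in\mathcal E(V)$ and $E'\in\mathcal E(V')$. Then*
$$\mathcal B:=\|V'\|^2-\|V\|^2-\langle2EV,V'-V\rangle\ge0.$$
*If $\operatorname{gap}(V')\ge\gamma>0$, then $\|E'V'-EV\|_F^2\le4\mathcal B/\gamma$.*

*Proof.* Since $\|V\|^2=\|EV\|_F^2$, we have
$$\mathcal B=(\|V'\|^2-\|EV'\|_F^2)+\|E(V'-V)\|_F^2\ge0.$$
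Let $\psi$ be the angle between the ranges of $E$ and $E'$. Under the gap assumption, the first term is at least $\gamma\|V'\|^2\sin^2\psi$. Also $\|(E'-E)V'\|_F^2\le2\|V'\|^2\sin^2\psi$. The result follows from $E'V'-EV=(E'-E)V'+E(V'-V)$. ∎

The next lemma is a discrete inequality of Gagliardo-Nirenberg type. Its linear dependence on $B$ is the source of the exponent $1/3$ in (4).

**Lemma 3.** *Let $y_k\in\mathbb R^m$ satisfy $|y_k|\le B$, and set $\omega_k:=|\Delta y_k|^4/(1+|y_k|+|\Delta y_k|)^3$. Then*
$$\sum\omega_k\le9B\sum|\Delta^2y_k|^2+O(1).$$

*Proof.* We may assume $B>0$. Put $\pi_k:=|\Delta y_k|^2\Delta y_k$ and $P:=\sum|\Delta\pi_k|$. The function $\Phi(y)=\sqrt{1+|y|^2}$ satisfies $|\nabla\Phi|\le1$ and $\nabla^2\Phi(y)\succeq(1+|y|)^{-3}I$. Summation by parts therefore gives
$$\sum\omega_k\le\sum\langle\nabla\Phi(y_k)-\nabla\Phi(y_{k-1}),\pi_k\rangle\le P+O(1),$$
$$\sum|\Delta y_k|^4=\sum\langle\Delta y_k,\pi_k\rangle\le BP+O(1).$$
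The derivative of $z\mapsto|z|^2z$ has norm $3|z|^2$, so $|\Delta\pi_k|\le\frac32(|\Delta y_k|^2+|\Delta y_{k-1}|^2)|\Delta^2y_k|$. Hence
$$P\le\frac1{2B}\sum|\Delta y_k|^4+\frac{9B}2\sum|\Delta^2y_k|^2+O(1)\le\frac P2+\frac{9B}2\sum|\Delta^2y_k|^2+O(1),$$
which proves the claim. ∎

## 3 Stationarity of cluster points under Nesterov extrapolation

We first consider one column driven by an arbitrary bounded input $b_k$. The constants in the following estimate do not depend on the size of that input.

**Proposition 1.** *Let unit vectors $v_k$ and a bounded sequence $d_k\ge0$ satisfy $d_kv_k=2v_{k-1}-v_{k-2}+b_k$. Put $t_k:=2v_{k+1}+3v_k-6v_{k-1}+v_{k-2}$. With $w_k,\nu_k$ as in Lemma 1,*
$$\sum\langle b_k,t_k\rangle\ge\frac1{200}\sum(1+d_k)|w_k|^2-\sum|\Delta b_k||\Delta\nu_k|-O(1).$$

*Proof.* We have $b_k=w_k+(d_k-1)v_k$ and $t_k=6\Delta v_k+w_k+2w_{k+1}$. Expanding gives
$$\langle w_k,t_k\rangle=3\Delta\nu_k+4|w_k|^2+2\langle w_k,w_{k+1}\rangle,\qquad\langle v_k,t_k\rangle=\tfrac12|w_k|^2-\Delta^2\nu_{k+1}.\tag{7}$$
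After summing by parts and adding a telescoping term, we obtain $\sum\langle b_k,t_k\rangle=\sum Q_k+O(1)$, where
$$Q_k:=\tfrac74(|w_{k-1}|^2+|w_k|^2)+2\langle w_{k-1},w_k\rangle+\tfrac12d_k|w_k|^2+\Delta d_k\,\Delta\nu_k+\tfrac14(\nu_{k-1}^2-\nu_k^2).$$

Fix $k$ and abbreviate
$$a=|w_{k-1}|,\quad x=|w_k|,\quad\sigma=\tfrac12(\nu_{k-1}+\nu_k),\quad\tau=\nu_{k-1}-\nu_k,\quad\theta=\langle v_k,v_{k-1}\rangle=1-\tfrac12\nu_k,$$
$$X=\tfrac12\nu_{k-1}+\langle v_{k-1},w_{k-1}\rangle,\qquad\epsilon=\langle v_{k-1},\Delta b_k\rangle.$$
The formula for $b_k$ and Lemma 1 give $\theta d_k-d_{k-1}=X+\epsilon$. Thus $X+\epsilon\le\theta d_k$, and
$$Q_k=\tfrac74(a^2+x^2)+2\langle w_{k-1},w_k\rangle+\tfrac12\sigma\tau+Y,\qquad Y:=\tfrac12d_k(x^2-\nu_k\tau)-\tau(X+\epsilon).\tag{8}$$
Lemma 1 also gives
$$|\tau|\le2\sigma\le2x,\qquad|X|\le2a,\qquad\nu_k\tau=(\sigma-\tfrac\tau2)\tau\le\tfrac12x^2.\tag{9}$$

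Let $Z:=\min\{\tau,x\}$. We claim that $Y\ge-Z(X+\epsilon)$. This follows from (9) if $\tau\le x$. If $\tau>x$, it suffices to show that
$$\tfrac12(x^2-\nu_k\tau)\ge\theta(\tau-x).$$
For $\theta\le0$ this again follows from (9). For $\theta>0$ it is equivalent to $\tau-x^2/2\le\theta x$. Now
$$\nu_{k-1}-\tfrac12x^2=-\langle v_k,w_k\rangle=2\theta-1-\langle v_k,v_{k-2}\rangle\le\min\{x,2\}\le\theta x+2(1-\theta).$$
Subtracting $\nu_k=2(1-\theta)$ proves the claim.

Since $|Z|\le|\tau|$, the claim and (8) yield
$$Q_k+|\epsilon\tau|\ge\tfrac74(a^2+x^2)-a\,|2w_k-Zv_{k-1}|+\tfrac12(\sigma\tau-\nu_{k-1}Z).\tag{10}$$

*Case 1: $\tau\le0$.* Then $Z=\tau$ and $|2w_k-Zv_{k-1}|^2=4x^2+\tau(4\sigma+\tau)\le4x^2$. The last term of (10) equals $-\tau^2/4\ge-x^2$. So the right side of (10) is at least $\frac74a^2-2ax+\frac34x^2$.

*Case 2: $\tau>0$.* Then $|2w_k-Zv_{k-1}|\le3x$. The last term of (10) equals
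$$\tfrac12\sigma(\tau-Z)-\tfrac14\tau Z\ge\tfrac14\tau(\tau-2Z)\ge-\tfrac14Z^2\ge-\tfrac14x^2.$$
So the right side of (10) is at least $\frac74a^2-3ax+\frac32x^2$.

Both quadratic forms have smallest eigenvalue above $1/10$. Hence
$$Q_k+|\epsilon\tau|\ge\tfrac1{10}(a^2+x^2).$$
On the other hand, (8) and (9) directly give
$$Q_k+|\epsilon\tau|\ge\tfrac14d_kx^2-3(a^2+x^2).$$
Averaging these two bounds with weights $49/50$ and $1/50$ gives $Q_k+|\epsilon\tau|\ge(1+d_k)x^2/200$. Finally, $|\epsilon\tau|\le|\Delta b_k||\Delta\nu_k|$. ∎

Define the residual
$$\mathrm{Res}^k:=(V^k-U^{k-1})(I+A)+G^k-G^{k-1}.$$
Up to the factor $-L$, it is the matrix used in the stopping test of [12, Section 5.1].

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $\gamma\in(0,1]$, let (3) and (4) hold, and let $\{V^k\}$ be generated by (2). If $\rho>0$, assume that $\operatorname{gap}(V^k)\ge\gamma$ for all large $k$. Then*
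$$\sum_{k=1}^\infty\|\mathrm{Res}^k\|_F^2<\infty,\qquad V^k-V^{k-1}\to0,$$
*and every cluster point of $\{V^k\}$ is a stationary point of (1).*

*Proof.* Let $\eta\in(0,1/2]$ be an absolute constant to be fixed below, and take $K=\eta^{-2}$. Since $\|A\|\le\|A\|_\infty$, condition (4) gives
$$\|A\|\le\eta,\qquad\|A\|^2\|A\|_\infty\le\eta^3,\qquad r/\gamma\le\eta^2.$$
Choose $k_0\ge5$ so that $1-\beta_{k-1}\le\eta^2$ for $k\ge k_0$, and so that the gap assumption holds from $k_0$ on if $\rho>0$. Put
$$W^k=\Delta^2V^k,\qquad R^k=(1-\beta_{k-1})\Delta V^{k-1},\qquad T^k=2V^{k+1}+3V^k-6V^{k-1}+V^{k-2}.$$
Then $U^{k-1}=V^k-W^k-R^k$. By (5), each column satisfies the recursion of Proposition 1, with input the corresponding column of
$$B^k=U^{k-1}A-R^k+G^{k-1}=(V^k-W^k)A-R^k(I+A)+G^{k-1}.\tag{11}$$

Let $\mathcal B_k$ be the quantity in Lemma 2 for $(V,V',E)=(V^{k-1},V^k,E_{k-1})$. Define the nonnegative sums
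$$\mathcal W=\sum\sum_{j=1}^p(1+D^k_{jj})|W_j^k|^2,\qquad\mathcal R=\sum(1-\beta_{k-1})\|\Delta V^{k-1}\|_F^2,\qquad\mathcal G=r\sum\mathcal B_k,$$
and let $\mathcal T=\mathcal W+\mathcal R+\mathcal G$. By the choice of $k_0$ and Lemma 2,
$$\sum\|W^k\|_F^2\le\mathcal T,\qquad\sum\|R^k\|_F^2\le\eta^2\mathcal T,\qquad\sum\|\Delta G^k\|_F^2\le16\eta^2\mathcal T.\tag{12}$$
Below, $K_1$ and $K_2$ are absolute constants independent of $\eta$.

**Step 1: the sum $\sum\langle B^k,T^k\rangle$.** The expansions (7) also hold for the symmetric bilinear form $\langle\cdot A,\cdot\rangle$, up to telescoping terms in $\langle V^kA,V^k\rangle$. Therefore
$$\sum\langle(V^k-W^k)A,T^k\rangle\le7\eta\mathcal T+O(1).$$
Next, $T^k=6\Delta V^{k-1}+7W^k+2W^{k+1}$ and $\frac12I\preceq I+A\preceq\frac32I$. By (12),
$$-\sum\langle R^k(I+A),T^k\rangle\le-3\mathcal R+14\eta\mathcal T+O(1).$$
The only negative coefficient of $T^k$ multiplies $V^{k-1}$, which is the point where $G^{k-1}$ is evaluated:
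$$T^k=2(V^{k+1}-V^{k-1})+3(V^k-V^{k-1})+(V^{k-2}-V^{k-1}).$$
Apply Lemma 2 to these three differences. The squared spectral norms telescope, so $\sum\langle G^{k-1},T^k\rangle\le-3\mathcal G+O(1)$. Altogether,
$$\sum\langle B^k,T^k\rangle\le-3\mathcal R-3\mathcal G+21\eta\mathcal T+O(1).\tag{13}$$

**Step 2: the error term in Proposition 1.** We use the first expression in (11). By $|\Delta\nu_k|\le2|w_k|$ and (12), the inputs $-R^k$ and $G^{k-1}$ contribute at most $12\eta\mathcal T+O(1)$ over all columns.

Now fix a column, and let $y_k$ be that column of $U^{k-1}A$. Then $|y_k|\le3\|A\|_\infty$, and (5) gives $|y_k|\le d_k+4$. With $\omega_k$ from Lemma 3, we claim that
$$|\Delta y_k||\Delta\nu_k|\le\tfrac1{400}(1+d_k)|w_k|^2+K_1\omega_k.\tag{14}$$
If $|\Delta y_k|>1+|y_k|$, then $\omega_k\ge|\Delta y_k|/8$, and (14) follows from $|\Delta\nu_k|\le4$. Otherwise $\omega_k\ge|\Delta y_k|^4/(10(1+d_k))^3$, so Lemma 1 gives
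$$|\Delta y_k||\Delta\nu_k|\le2\big[(1+d_k)|w_k|^2\big]^{3/4}(1000\,\omega_k)^{1/4}.$$
Young's inequality then yields (14).

We have $\Delta^2U^{k-1}=2W^{k-1}-W^{k-2}-\Delta^2R^k$, so (12) implies $\sum\|\Delta^2U^{k-1}\|_F^2\le26\mathcal T+O(1)$. By Lemma 3, the sum of the $\omega_k$ over all columns is at most
$$27\|A\|_\infty\|A\|^2\sum\|\Delta^2U^{k-1}\|_F^2+O(1)\le702\,\eta^3\mathcal T+O(1).$$

**Step 3: conclusion.** Sum Proposition 1 over the columns and insert (13) and Step 2. This gives
$$\tfrac1{400}\mathcal W+3\mathcal R+3\mathcal G\le K_2\eta\mathcal T+O(1).$$
If $K_2\eta\le1/800$, then $\mathcal T$ stays bounded as $k_1\to\infty$. Since $V^k-U^{k-1}=W^k+R^k$, the residuals are square summable by (12). Also $W^k\to0$, so $\Delta V^k\to0$ by Lemma 1.

Finally, (5) gives $\mathrm{Res}^k=V^k(I+A-D^k)+G^k$. The matrices $D^k$ and $E_k$ are bounded, and $\mathcal E$ has a closed graph. Hence every cluster point satisfies (6). ∎

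**Remark 1.** **(a)** For max-cut with nonnegative weights, $C$ is a multiple of the graph Laplacian, so $\|C\|_\infty\le2\|C\|$. The first term of (4) is then a constant multiple of $\|C\|$.

**(b)** If $\|V\|_F^2-\|V\|^2\le1$, then $\operatorname{gap}(V)\ge1-1/(p-1)\ge1/2$. So the gap assumption holds for runs that stay this close to rank one. It is in this region that the implementation of [12] starts its long inner loops.

## 4 A matching lower bound

We identify the span of the first two coordinate vectors of $\mathbb R^m$ with $\mathbb C$. Write $\Pi(z)=z/|z|$ and $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. For a multiple $J$ of four and a positive integer $n$, put
$$\phi=2\pi/J,\qquad s=\phi/n^2,\qquad\mu_k=e^{i\phi\lfloor k/n\rfloor}.$$
Thus $\mu_k$ visits the vertices of a regular $J$-gon and stays at each for $n$ steps. Consider
$$q_{k+1}=\Pi\big(2q_k-q_{k-1}+s(2\mu_k-\mu_{k-1})\big).\tag{15}$$
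The following proposition, proved in Appendix A, gives a stable solution whose nearest vertex is always $\mu_k$.

**Proposition 2.** *There is an absolute constant $J$ such that, for all large $n$, recursion (15) has a solution $q_k^*=e^{i\alpha_k}$ with $\alpha_{k+n}=\alpha_k+\phi$ and the following properties:*

*(i) $\frac34\phi\le n\,\Delta\alpha_k\le\frac54\phi$ for all $k$;*

*(ii) $|\alpha_k|\le\frac\phi2-\frac\phi{4n}$ for $0\le k<n$;*

*(iii) at this solution, the Jacobian of the map $(\alpha_0,\alpha_{-1})\mapsto(\alpha_n-\phi,\alpha_{n-1}-\phi)$ has spectral radius below one.*

We now let other columns of $V^k$ generate the forcing $\mu_k$. We also have to reach the solution $q^*$ from $V^{-1}=V^0$, at a time when $\beta_k$ is already close to one.

**Theorem 2.** *There are absolute constants $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, $3\le m<p$, $\rho\ge0$ and $0<L\le cp^{1/6}$, and let $\{\beta_k\}$ satisfy (3). Then there are a symmetric matrix $C$ with zero diagonal and $\|C\|=1$, and a point $V^0\in\mathcal S$, for which (2) generates a unique sequence, and*

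*(i) $\operatorname{gap}(V^k)\ge1/2$ for all $k$;*

*(ii) $\|V^{k+1}-V^k\|_F\ge2$ for infinitely many $k$;*

*(iii) some cluster point of $\{V^k\}$ is not stationary for (1).*

*Proof.* We construct $A$ and then set $C=-LA/2$. In Steps 1–4 all columns lie in $\mathbb C$ and $G^k=0$; Step 5 justifies this. The implied constants are absolute and $n$ is large. For any sequence, write $\hat x^k=x^k+\beta_k(x^k-x^{k-1})$.

**Step 1: blocks of equal columns.** Let $N=\lambda n^3$, where $\lambda$ is a large absolute integer. We use two kinds of blocks.

- A *rotor* with state $q$, where $|q|=1$, consists of $N$ columns equal to $q$ and $N$ columns equal to $\bar q$. There are two rotors, $q$ and $z$.
- A *switch* with axis $\varepsilon\in\{1,i\}$, size $H$ and state $\sigma\in\{-1,1\}$ consists of $H$ columns equal to $\sigma\varepsilon$.

Two switches, one for each axis, have size $N$ and initial state $+1$. We call them *anchors*.

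To link a switch to a rotor with weight $g\in\mathbb R$, set the entries of $A$ between the switch and the two halves of the rotor to $g/H$ and $\varepsilon^2g/H$, respectively. To give a switch the bias $\tau$, set the entries between it and the anchor on its axis to $\tau/N$. All entries are set symmetrically, and unspecified entries are zero.

Let $g$ and $g'$ denote the weights linking a switch to $q$ and $z$. As long as the anchors have state $+1$, iteration (5) preserves the block form and reads
$$q^{k+1}=\Pi(\hat q^k+\hat F^k),\qquad F^k:=\sum_{\text{switches}}g\varepsilon\sigma^k,\tag{16}$$
$$\sigma^{k+1}=\operatorname{sign}\Big(\hat\sigma^k+\tau+\frac{2N}H\big(g\langle\varepsilon,\hat q^k\rangle+g'\langle\varepsilon,\hat z^k\rangle\big)\Big).\tag{17}$$
We call $F^k$ the force on $q$. The rotor $z$ obeys (16) with $g'$ in place of $g$. For an anchor, the term $\tau$ in (17) is replaced by the sum of $\tau H\hat\sigma^k/N$ over the other switches on its axis.

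The switches defined below have the following parameters.

| Switches | Number | Size | Weights | Bias |
|---|---|---|---|---|
| polygon switches | $J$ | $1$ | $O(n^{-2})$ | $O(n)$ |
| starting switches | $4$ | $\Theta(n^2)$ | $O(n^{-1})$ | $O(1)$ |
| anchors | $2$ | $N$ | $O(n^{-1})$ | none |

For an anchor, the argument of the sign is therefore $1+O(1/n)$, so the anchors never change. The arguments of $\Pi$ never vanish, because $|\hat q^k|,|\hat z^k|\ge1$ and the forces are $O(1/n)$.

Each block of a link has spectral norm $|g|\sqrt{N/H}$, and each block of a bias has spectral norm $|\tau|\sqrt{H/N}$. There are boundedly many blocks, so the resulting matrix $A_0$ satisfies
$$\|A_0\|=O(n^{-1/2}).\tag{18}$$

**Step 2: the polygon switches.** For $1\le l\le J/2$, put
$$h_l=\cos\big((l-\tfrac12)\phi\big),\qquad g_l=\tfrac s2\big(\cos((l-1)\phi)-\cos(l\phi)\big)>0.$$
For each $l$ and each axis, take a switch of size one with $g=g_l$, $g'=0$ and $\tau=-2Ng_lh_l$. If $|q|=1$ and $\mu$ is the unique vertex nearest to $q$, telescoping gives
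$$\sum_{\varepsilon,l}g_l\,\varepsilon\operatorname{sign}(\langle\varepsilon,q\rangle-h_l)=s\mu.\tag{19}$$
For the imaginary part we used that $J$ is a multiple of four. When the switches have these signs as their states, we say that they *encode* $\mu$.

On the unit circle, the functions $\langle\varepsilon,q\rangle-h_l$ have only simple zeros, located midway between consecutive vertices. By Proposition 2(ii), there is an absolute $c_1>0$ such that $|\langle\varepsilon,q_k^*\rangle-h_l|\ge c_1/n$ for all $k,l,\varepsilon$. Choose $\lambda$ so that $Ng_lc_1/n>3$ for all $l$. Since $|\hat\sigma^k|\le3$, equation (17) shows that
$$|\hat q^k-q^*_{k+1}|\le\frac{c_1}{2n}\quad\Longrightarrow\quad\text{the polygon switches encode }\mu_{k+1}\text{ at time }k+1.\tag{20}$$
Initially we let them encode the vertex $1$.

**Step 3: persistence of the rotation.** Consider (16) with $F^k=s\mu_k$. It differs from (15) by a perturbation of size $O(1-\beta_k)$. By Proposition 2(iii), the $n$-step map of (15) is a local contraction in a suitable norm.

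By (3), we can therefore choose a large $T$ with $T+1\equiv\lfloor n/2\rfloor\pmod{nJ}$ such that $1-\beta_k\le n^{-2}$ for $k\ge T$, and such that the solution of the perturbed recursion with
$$q^{T+1}=q^*_{T+1},\qquad q^{T+2}=q^*_{T+2}\tag{21}$$
satisfies $|q^k-q_k^*|\le n^{-2}$ for $k>T$ and $q^k-q_k^*\to0$.

Since $\Delta^2q_k^*=O(n^{-2})$ by (15), this solution has $\hat q^k=q^*_{k+1}+O(n^{-2})$ for $k\ge T+2$. By (20) and induction, the actual iteration follows it forever, provided that:

- equation (21) holds;
- the polygon switches encode $1$ up to time $T+2$;
- the remaining switches exert zero total force on $q$ for $k>T$.

**Step 4: starting from rest.** We arrange that
$$F^k=0\quad(k<T),\qquad F^T=F:=\frac{q^*_{T+1}-q^0}{1+\beta_T},\qquad F^{T+1}=s.\tag{22}$$
Under (22), we have $q^k=q^0$ for $k\le T$, $q^{T+1}=q^*_{T+1}$, and
$$q^{T+2}=\Pi\Big(q^*_{T+1}+(1+\beta_{T+1})s+\frac{\beta_T\beta_{T+1}}{1+\beta_T}(q^*_{T+1}-q^0)\Big).$$
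The last coefficient is at least $1/6$. Requiring the argument of $\Pi$ to be a real multiple of $q^*_{T+2}$ thus prescribes a value of size $O(1/n)$ for $\operatorname{Im}(q^0/q^*_{T+2})$. Hence some unit $q^0=q^*_{T+2}+O(1/n)$ gives (21), and then $F=O(1/n)$.

For $k\le T+1$, the point $\hat q^k$ is within $O(1/n)$ of $q^*_{T+1}$. By Proposition 2(i)–(ii), the latter has argument at most $\phi/4$ in absolute value. So the polygon switches encode $1$ up to time $T+2$.

To produce (22), we use four starting switches, each initially in state $-1$. The first pair, one for each axis, will change to $+1$ at time $T$, and its weights satisfy $\sum g\varepsilon=F/2$. The second pair will change at time $T+1$, and its weights satisfy $\sum g\varepsilon=(s-F)/2$. Link the real anchor to $q$ with weight $-s/2$. Then (22) holds, and for $k>T$ the forces on $q$ from the starting switches and the anchors cancel.

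It remains to make these switches change exactly once, at the stated times. We use $z$ as a clock. Give a starting switch the weight $g'=-1/n$ if its axis is $1$, and $g'=1/n$ if its axis is $i$. Give it size $H=\lambda'n^2$, where the absolute integer $\lambda'$ is so large that
$$\frac{2N}H(|g|+|g'|)\le\frac1{10}.\tag{23}$$
Take $z^0=e^{i\pi/4}$. Link the anchors to $z$ so that the initial total force on $z$ is $-\eta$, where $0<\eta\le1/n$.

While this force is unchanged, linearization as $\eta\to0$ gives
$$\hat z^k=z^0\big(1+i\eta\hat\zeta^k/\sqrt2\big)+o(\eta)\qquad(0\le k\le T),$$
where $\zeta^{-1}=\zeta^0=0$ and $\zeta^{k+1}=\hat\zeta^k+1$. By induction, $\zeta^k$ is nondecreasing and $\hat\zeta^{k+1}\ge\hat\zeta^k+1$. So, for small enough $\eta$, the numbers
$$\ell_k:=\frac{2N}H\big(g\langle\varepsilon,q^0\rangle+g'\langle\varepsilon,\hat z^k\rangle\big),\qquad0\le k\le T,$$
are strictly increasing for each starting switch.

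For a switch that should change at time $T'\in\{T,T+1\}$, choose
$$\tau=1-\tfrac12(\ell_{T'-2}+\ell_{T'-1}).$$
The argument in (17) is then negative for $k\le T'-2$ and positive for $k=T'-1$. The change of the first pair does not disturb the second pair, because it affects the rotors only from time $T+1$ on. After a switch has changed, we have $\hat\sigma^k\ge1$. By (23), $\tau\ge0.7$ and the remaining term in (17) is at least $-0.3$. So the switch stays at $+1$. All three requirements of Step 3 are now met.

**Step 5: dimension and penalty term.** Take $n=\lfloor(p/(21\lambda))^{1/3}\rfloor$. We have used at most $7N\le p/3$ columns. Set all the other columns equal to the third coordinate vector $e_3$. Join two of them by the entry $2/L$ in $A$, and give them no other entries. By (18), $\|A_0\|\le2/L$ if $c$ is small enough. Hence $\|A\|=2/L$ and $\|C\|=1$.

For an iterate of this form, $V^k(V^k)^{\mathsf T}$ has the eigenvector $e_3$ with eigenvalue at least $2p/3$, and its other eigenvalues are at most $p/3$. Thus $E_k=e_3e_3^{\mathsf T}$. It follows that $G^k$ vanishes on the planar columns and that the other columns stay equal to $e_3$. By induction, Steps 1–4 describe the iterates for every $\rho\ge0$, and (i) holds. No zero column is ever normalized, so the sequence is unique.

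After time $T$, some polygon switch changes sign every $n$ steps, which proves (ii). For (iii), choose $0\le j<n$ with $\alpha_j\ne0$, and let $V$ be a cluster point along $k\equiv j\pmod{nJ}$. A column of $V$ in the first half of the rotor $q$ equals $e^{i\alpha_j}$, which is not real. The corresponding column of $VA+2rEV$ equals $s>0$. Hence (6) fails. ∎

**Remark 2.** **(a)** Let $\|C\|=1$, $m\ge3$ and $\rho\le p^{1/6}$, and consider runs whose gap is eventually at least $1/2$. All cluster points are stationary if $L\ge3Kp^{1/6}$. For large $p$, this can fail at every $L\le cp^{1/6}$. When $\rho=0$, both statements hold with no restriction on the gap.

**(b)** Taking $\rho=0$ and $L=cp^{1/6}$ shows that the first term of (4) cannot be replaced by $\|C\|^{1-\vartheta}\|C\|_\infty^\vartheta$ for any $0\le\vartheta<1/3$, whatever the constant $K$.

## 5 Conclusions

The MM method of [12] can fail to converge on a UBQP under Nesterov's weights. For $m\ge3$, the proximal parameter needed to guarantee stationary cluster points has order $p^{1/6}\|C\|$ in the worst case. This holds unconditionally for $\rho=0$, and for $0<\rho\le p^{1/6}\|C\|$ among runs whose gap is eventually at least $1/2$.

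We have not removed the gap assumption from Theorem 1, proved convergence of the whole sequence under (4), or optimized the constants. The starting points in Theorem 2 are specially chosen, so that theorem makes no claim about random initialization.

## Appendix A: The proof of Proposition 2

We first take $\phi$ small and then $n$ large. Constants in $O(n^{-j})$ may depend on $\phi$, while those in $O(\phi^j)$ are absolute.

**Existence and (i).** Write $q_k=e^{i\alpha_k}$, $\delta_k=\Delta\alpha_k$ and $y_k=n\delta_k$. For $0\le k<n$, recursion (15) becomes
$$\delta_{k+1}=\arg\Omega_k,\qquad\Omega_k:=2-e^{-i\delta_k}+s(2-\mu_{k-1})e^{-i\alpha_k}.\tag{24}$$
Here $\mu_{k-1}=1$, except that $\mu_{-1}=e^{-i\phi}$. On bounded sets of $(\alpha_k,y_k)$, Taylor expansion gives $y_1=y_0+O(1/n)$ and
$$y_{k+1}=y_k-\frac\phi n\sin\alpha_k+O(n^{-2})\quad(1\le k<n),\qquad\alpha_{k+1}=\alpha_k+\frac{y_{k+1}}n.$$
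The first derivatives of the remainders obey the same bounds. Apart from its first step, this is an Euler scheme for
$$a''=-\phi\sin a.\tag{25}$$
Let $\mathcal P$ be the time-one map of (25), followed by subtraction of $\phi$ from the angle. By the discrete Gronwall inequality, the map $\mathcal P_n:(\alpha_0,y_0)\mapsto(\alpha_n-\phi,y_n)$ is within $O(1/n)$ of $\mathcal P$ in $C^1$ on bounded sets.

Consider the odd solutions of (25) with $a'(0)\in[\phi/2,2\phi]$. On $[-\frac12,\frac12]$, conservation of energy gives $|a'|\le2\phi$, hence $|a|\le\phi$ and $|a''|\le\phi^2$. By the intermediate value theorem, one of them has $a(\pm\frac12)=\pm\phi/2$. It satisfies $|a'-\phi|\le\phi^2$, and $(-\phi/2,a'(-\frac12))$ is a fixed point of $\mathcal P$.

The Jacobian of $\mathcal P$ at this point is the fundamental matrix of $\xi''=-\phi\cos(a)\,\xi$ over a unit interval. Its determinant is one and its trace is $2-\phi+O(\phi^2)\in(0,2)$, so its eigenvalues are nonreal. Consequently, $\mathcal P_n$ has a fixed point within $O(1/n)$, at which its Jacobian also has nonreal eigenvalues.

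By rotational symmetry, this fixed point gives a solution of (15) with $\alpha_{k+n}=\alpha_k+\phi$. It satisfies
$$\alpha_0=-\tfrac\phi2+O(1/n),\qquad n\delta_k=\phi+O(\phi^2),\qquad|\alpha_k|\le\phi\quad(0\le k\le n).\tag{26}$$
This proves (i).

**Proof of (iii).** The step $(\alpha_k,\alpha_{k-1})\mapsto(\alpha_{k+1},\alpha_k)$ has Jacobian determinant $\cos(\delta_k+\delta_{k+1})/|\Omega_k|$. This number lies in $(0,1)$, because
$$|\Omega_k|\ge\operatorname{Re}\Omega_k\ge1+s(2\cos\alpha_k-1)>1.$$
So the Jacobian of the $n$-step map has determinant in $(0,1)$. Its eigenvalues are complex conjugates, so both have modulus below one.

**Proof of (ii).** By (24), $\operatorname{Im}(e^{-i\delta_{k+1}}\Omega_k)=0$. Expanding this equation with $\delta_{k+1}-\delta_k=O(n^{-2})$ gives
$$\delta_{k+1}-\delta_k+\delta_k^3=-s\sin\alpha_k-s\delta_k\cos\alpha_k+O(n^{-4})\qquad(1\le k<n).$$
For $k=0$, the right side has the additional term $2s\sin(\phi/2)+O(n^{-3})$.

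Multiply these equations by $\bar\delta_k:=(\delta_k+\delta_{k+1})/2$ and sum over $0\le k<n$. The terms $(\delta_{k+1}^2-\delta_k^2)/2$ cancel by periodicity.

Put $\chi:=\alpha_0-\delta_0/2+\phi/2=O(1/n)$. The intervals $[\alpha_k-\delta_k/2,\ \alpha_k+\delta_{k+1}/2]$ partition $[\chi-\phi/2,\ \chi+\phi/2]$. They have lengths $\bar\delta_k$ and midpoints $\alpha_k+O(n^{-2})$. The midpoint rule therefore gives
$$\sum_{k=0}^{n-1}\bar\delta_k\sin\alpha_k=2\sin\tfrac\phi2\,\sin\chi+O(n^{-2}).$$
After division by $s$, the summed equation becomes
$$2\sin\tfrac\phi2\,\sin\chi=2\delta_0\sin\tfrac\phi2-\sum_{k=0}^{n-1}\delta_k^2\cos\alpha_k-\frac1s\sum_{k=0}^{n-1}\delta_k^4+O(n^{-2}).$$
By (26), the term $2\delta_0\sin(\phi/2)$ and the first sum both equal $(\phi^2+O(\phi^3))/n$. The term with fourth powers is $O(\phi^3)/n$. Hence $|\chi|=O(\phi^2)/n\le\phi/(8n)$.

Finally, $\alpha_0=-\phi/2+\chi+\delta_0/2$ and $\alpha_{n-1}=\phi/2+\chi-\delta_0/2$. Since $\delta_0\ge3\phi/(4n)$ and $\alpha_k$ is increasing, (ii) follows. ∎
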